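\documentclass{article}
\usepackage{amsmath,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Block Stacking, Two Planks, and\\a Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Why is it difficult to stack blocks of various widths and masses, one per layer, so that they reach as far as possible past a table? Gmeiner and Schulz proved that this task is NP-hard when counterweights are allowed. We give a short, self-contained proof of their theorem. It uses two planks of equal width, with masses $1$ and $4$, and requires no exchange arguments and no structural theory of optimal stacks. The proof also shows that the problem is NP-hard when only two different widths occur.
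\end{abstract}

\section{Introduction.} \label{section:introduction}

How much counterweight is the right amount? A load on the rear end of a plank lets the plank reach farther out. The same load, however, rests on the front end of the plank below, which must be pulled back to carry it. If the best compromise calls for one particular load, and this load has to be assembled from given pieces, then building the best stack means finding a subset with a prescribed sum.

The Block-Stacking Problem is best known for identical blocks, where $n$ blocks of width two, one per layer, give the overhang $1+\frac12+\dots+\frac1n$. Hall~\cite{hall} examined the use of counterweights, and Paterson et al.~\cite{maximum,overhang} determined the order of growth of the overhang when a layer may hold several blocks. Treeby~\cite{treeby} kept one block per layer but let the widths vary, with mass proportional to width, and conjectured that the resulting problem is NP-hard.

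Gmeiner and Schulz~\cite[Theorem~8]{gs} proved NP-hardness for blocks whose masses and widths are independent of each other. This is the theorem we reprove. They also showed that forbidding counterweights leads to the Airplane Refueling Problem. Harks~\cite{harks} has since proved that this variant is NP-hard as well, by embedding a quadratic ordering cost in a third-order expansion of the objective.

The plan of our reduction is due to Gmeiner and Schulz. They turn the numbers of a Partition instance into the masses of narrow blocks and add two wide blocks, with masses $\frac14$ and $1$, whose joint overhang peaks when the counterweight is half the total. To put the peak in the right place, they tune the two widths to the instance. They then locate the wide blocks in an optimal stack through a sequence of exchange arguments~\cite[Lemma~2, Corollary~3, Lemmas~4 and~5]{gs} and compare the remaining stacks by splitting blocks and bounding harmonic sums~\cite[Lemmas~6 and~7]{gs}.

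Our observation is that the two wide blocks can be given the \emph{same} width if the input is rescaled to fit them. With half-width one, every unintended arrangement of the two yields at most $2$, whereas the intended one peaks at $\frac94$. A single estimate therefore covers all stacks, optimal or not, and no block ever has to be moved or split. Section~\ref{section:bsp} derives the overhang formula from the definition of balance, and Section~\ref{section:hardness} contains the reduction. The only result taken from the literature is the NP-completeness of the Partition Problem.

\section{The Block-Stacking Problem.} \label{section:bsp}

We use the model of~\cite{gs}. There are $N$ blocks with rational half-widths $w_i\geq0$ and masses $m_i>0$, encoded in binary. Given a stacking order, number the blocks from the top down. Write $x_i$ for the horizontal coordinate of the midpoint of block~$i$, and let
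\[
M_i=\sum_{j\leq i}m_j \qquad\text{and}\qquad \bar x_i=\frac{1}{M_i}\sum_{j\leq i}m_jx_j
\]
be the mass and the center of gravity of the first $i$ blocks. The table ends at $0$, and we push the stack as far to the right as the table permits, so that $\bar x_N=0$. The stack is \textit{balanced} if $|\bar x_{i-1}-x_i|\leq w_i$ for $i=2,\dots,N$. The task is to find a balanced stack, in any order, that maximizes the \textit{overhang} $\max_p\,(x_p+w_p)$.

The following formula is equation~(1) of~\cite{gs}, where it is deduced from a description of optimal stacks that goes back to Treeby~\cite{treeby}. It also follows from a telescoping sum.

\begin{lemma} \label{lemma:formula}
Fix a stacking order and a block $p$. The maximum of $x_p+w_p$ over all balanced stacks with this order is
\begin{equation} \label{equation:value}
w_p\Big(2-\frac{m_p}{M_p}\Big)+\sum_{i>p}w_i\,\frac{m_i}{M_i}.
\end{equation}
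\end{lemma}

\begin{proof}
Put $d_1=0$ and $d_i=\bar x_{i-1}-x_i$ for $i\geq2$. The identity $M_i\bar x_i=M_{i-1}\bar x_{i-1}+m_ix_i$ gives
\[
\bar x_{i-1}-\bar x_i=\frac{m_i}{M_i}\,d_i
\qquad\text{and}\qquad
x_i-\bar x_i=-\Big(1-\frac{m_i}{M_i}\Big)d_i
\]
for $i\geq2$, and the second equation also holds for $i=1$. As $\bar x_N=0$,
\[
x_p=-\Big(1-\frac{m_p}{M_p}\Big)d_p+\sum_{i>p}\frac{m_i}{M_i}\,d_i .
\]
Any choice of $d_2,\dots,d_N$ is realized by positioning the blocks from the top down and then translating the whole stack. Balance means $|d_i|\leq w_i$, so maximizing each term separately gives~\eqref{equation:value}.
\end{proof}

A \textit{stack configuration} is a stacking order together with a designated block~$p$, and we call~\eqref{equation:value} its \textit{value}. By Lemma~\ref{lemma:formula}, the maximum overhang is the largest value of a configuration. The \textit{contribution} of a block is its term in~\eqref{equation:value}, or zero if the block is a counterweight, that is, lies above~$p$. Thus $p$ contributes between $0$ and $2w_p$, and every other block~$i$ between $0$ and~$w_i$.

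\section{NP-Hardness.} \label{section:hardness}

We reduce from the following NP-complete problem~\cite{gj}.

\begin{definition}[Partition Problem]
The input is a list of positive integers $a_1,\dots,a_n$ with even sum $2T$. The question is whether it has a \textit{perfect partition}, that is, whether some of the $a_i$ add up to~$T$.
\end{definition}

From such a list we build $n+2$ blocks:
\begin{itemize}
\item a \textit{light plank} of half-width $1$ and mass $1$,
\item a \textit{heavy plank} of half-width $1$ and mass $4$, and
\item for each $a_i$, a \textit{weight} of half-width $\delta=1/(100nT^2)$ and mass $3a_i/T$.
\end{itemize}
The weights have total mass $6$, so a perfect partition amounts to a set of weights of mass~$3$. The next lemma shows that this is the counterweight with which the planks do best (see Figure~\ref{figure:planks}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=2.2cm,y=1cm]
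\fill[black!15] (-1.8,-0.35) rectangle (0,0);
\draw (-1.8,0) -- (0,0) -- (0,-0.35);
\draw[fill=black!65] (-0.02,0) rectangle (0.02,0.7);
\node[left] at (-0.03,0.35) {\small other weights};
\draw[fill=black!8] (-1.5,0.7) rectangle (0.5,1.3);
\node at (-0.5,1.0) {\small mass $4$};
\draw[fill=black!8] (0.25,1.3) rectangle (2.25,1.45);
\node[above] at (1.25,1.45) {\small mass $1$};
\draw[fill=black!65] (0.23,1.45) rectangle (0.27,2.15);
\node[left] at (0.22,1.85) {\small weights of mass $3$};
\draw[dashed] (2.25,1.3) -- (2.25,-0.35);
\draw[<->] (0,-0.2) -- node[above] {$9/4$} (2.25,-0.2);
\end{tikzpicture}
\caption{A perfect partition yields overhang $\frac94$. The upper weights are centered at $\frac14$, the light plank at $\frac54$, the heavy plank at $-\frac12$, and the other weights at~$0$.}
\label{figure:planks}
\end{figure}

\begin{lemma} \label{lemma:planks}
In any configuration of these blocks, let $M$ be the total mass of the light plank and everything above it. The two planks together contribute at most $\max\{2,f(M)\}$, where
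\begin{equation} \label{equation:f}
f(M)=2-\frac1M+\frac{4}{M+4}=\frac94-\frac{(M-4)^2}{4M(M+4)}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose they contribute more than $2$. Then one of them contributes more than $1$ and must be the designated block~$p$. The other one, $q$, contributes a positive amount and so lies below~$p$. Their joint contribution is therefore
\[
2-\frac{m_p}{M_p}+\frac{m_q}{M_q},\qquad\text{where}\quad M_q\geq M_p+m_q .
\]
This exceeds $2$ only if $m_q>m_p$. Hence $m_p=1$, $m_q=4$, and $M_p=M$, and the contribution is at most $f(M)$.
\end{proof}

\begin{theorem} \label{theorem:hardness}
Finding a stack configuration of maximum overhang, with counterweights allowed, is NP-hard. This holds even if all masses and half-widths are positive integers and only two different widths occur.
\end{theorem}

\begin{proof}
If there is a perfect partition, stack from the top down weights of total mass $3$, the light plank, the heavy plank, and the other weights, and designate the light plank. The planks alone contribute $(2-\frac14)+\frac48$, so the value is at least~$\frac94$.

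Now take any configuration, and let $C$ be the sum of those $a_i$ whose weights lie above the light plank. Then $M=1+3C/T$ lies in $[1,7]$. If $C\neq T$, integrality gives $|M-4|\geq3/T$. Since $4M(M+4)\leq308$, both $f(M)$ and $2$ are then at most $\frac94-\frac{9}{308T^2}$. The weights contribute at most $2n\delta$ in total, so by Lemma~\ref{lemma:planks} the value is at most
\[
\frac94-\frac{9}{308\,T^2}+\frac{1}{50\,T^2}<\frac94 .
\]
Hence, if a perfect partition exists, every optimal configuration has $C=T$. If none exists, no configuration has $C=T$. Reading off $C$ from an optimal configuration thus decides the Partition Problem.

Finally, multiply all masses by $T$ and all half-widths by $100nT^2$. By~\eqref{equation:value}, this multiplies every value by the same factor. The masses become $T$, $4T$, and $3a_i$, and the half-widths become $100nT^2$ and~$1$. These positive integers can be computed in polynomial time.
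\end{proof}

The same reduction, with threshold $225nT^2$ after scaling, shows that deciding whether a given overhang can be reached is NP-complete. Membership in NP holds because~\eqref{equation:value} can be evaluated exactly in polynomial time.

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, two widths cannot be replaced by one in Theorem~\ref{theorem:hardness}. This follows from two rearrangements used in~\cite[Section~7 and Lemma~2]{gs}. Let all half-widths be~$1$. If the designated block $p$ is moved to the top, it and its former counterweights contribute at least $1+(M_p-m_p)/M_p=2-m_p/M_p$, with $M_p$ taken in the old order, and the other contributions stay the same. So it suffices to maximize $\sum_i m_i/M_i$. If a block of mass $a$ carries a load $L$ and lies directly on a block of mass $b<a$, exchanging the two increases this sum by
\[
\frac{ab}{L+a+b}\Big(\frac1{L+b}-\frac1{L+a}\Big)>0 .
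\]
Sorting by mass, with the lightest block on top, is therefore optimal.
\end{remark}

\section{Conclusion.} \label{section:conclusion}

The hardness of Block Stacking with counterweights is already visible in one fixed pair of planks. They contribute $\frac94$ only under a counterweight of mass exactly $3$, and assembling this counterweight is the Partition Problem. Since the planks have equal widths but different masses, the argument does not settle Treeby's conjecture for blocks whose mass is proportional to their width.

\end{document}
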